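# A Short Proof of the Unbiasedness Theorem behind the Subspace Information Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

The subspace information criterion (SIC) estimates the generalization error of a linear learning method from finitely many noisy samples. It requires a learning matrix that recovers, without bias, the parameters of the best approximation to the target function.

Sugiyama and Müller (2002) proved that, in any reproducing kernel Hilbert space, such a matrix exists exactly when the model lies in the span of the kernels at the sample points. Their proof relies on the solvability theory of operator equations.

In this paper, we prove the same theorem by two substitutions into the normal equations. Expanding the basis functions in the kernels gives the unbiased matrix. Conversely, taking a kernel function as the target turns any unbiased matrix into such an expansion. No assumption on dimension, linear independence or invertibility is made, and the formula for kernel regression follows without further calculation.

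**Keywords:** Subspace information criterion, reproducing kernel Hilbert space, normal equations, estimability, unbiased estimators.

## 1. Introduction

A regression model is judged by its distance from a function that is never observed exactly. Model selection therefore depends on estimating this distance from the training data (e.g., Mallows, 1973; Akaike, 1974).

The subspace information criterion (SIC) of Sugiyama and Ogawa (2001) is such an estimator, and it is unbiased for finite samples. Sugiyama and Müller (2002) extended it to infinite dimensional reproducing kernel Hilbert spaces (RKHSs) by characterizing the models whose parameters admit a linear unbiased estimate. A regularized version of SIC was later given by Sugiyama et al. (2004), and a related estimator of the projected risk by Eldar (2009).

This characterization has close relatives in other fields. In the theory of linear models, a linear function of the parameter is estimable exactly when its coefficient vector lies in the row space of the design matrix (Bose, 1944; Alalouf and Styan, 1979). In sampling theory, the orthogonal projection onto a reconstruction space can be computed from the samples exactly when that space lies in the sampling space (Eldar and Dvorkind, 2006).

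In this paper, we give a direct proof of the theorem of Sugiyama and Müller that invokes none of these results. Once the normal equations are written down, each implication is one chain of equalities. The theorem is theirs and the ingredients are classical. Our contribution is the shorter argument.

Sections 2 and 3 fix the setting, and Section 4 recalls SIC and the original proof. Section 5 states the results and compares the available proofs. Section 6 gives an example and Section 7 concludes. The main proof is in Appendix A. Table 1 lists the notation.

Table 1: Nomenclature

| Symbol | Meaning |
|---|---|
| $\boldsymbol{k}(x)$ | Kernel functions: $(K(x,x_1),\ldots,K(x,x_\ell))^\top$ |
| $\boldsymbol{\varphi}(x)$ | Basis functions: $(\varphi_1(x),\ldots,\varphi_p(x))^\top$ |
| $\mathcal{S}_K$, $\mathcal{S}$ | Spans of the entries of $\boldsymbol{k}$ and of $\boldsymbol{\varphi}$ |
| $\boldsymbol{z}$ | Noiseless values: $(f(x_1),\ldots,f(x_\ell))^\top$ |
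| $\boldsymbol{b}$ | Inner products: $(\langle f,\varphi_1\rangle_{\mathcal H},\ldots,\langle f,\varphi_p\rangle_{\mathcal H})^\top$ |
| $\boldsymbol{K}$ | Kernel matrix: $\boldsymbol{K}_{i,j}=K(x_i,x_j)$ |
| $\boldsymbol{G}$ | Gram matrix: $\boldsymbol{G}_{i,j}=\langle\varphi_i,\varphi_j\rangle_{\mathcal H}$ |
| $\lVert\boldsymbol{\alpha}\rVert_{\boldsymbol G}^2$ | $\boldsymbol{\alpha}^\top\boldsymbol{G}\boldsymbol{\alpha}$ |
| $\dagger$ | Moore-Penrose inverse of a symmetric matrix, obtained by inverting its nonzero eigenvalues |

## 2. Problem Formulation

Let $\mathcal H$ be a real RKHS of any dimension on a set $\mathcal D$. Its kernel $K$ is symmetric, each $K(\cdot,x)$ belongs to $\mathcal H$, and

$$\langle f,K(\cdot,x)\rangle_{\mathcal H}=f(x)\qquad\text{for all } f\in\mathcal H,\ x\in\mathcal D \tag{1}$$

(Aronszajn, 1950). An unknown *target function* $f\in\mathcal H$ is observed at fixed points $x_1,\ldots,x_\ell$, which need not be distinct. The observations are

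$$\boldsymbol y=\boldsymbol z+\boldsymbol\epsilon,$$

where the noise $\boldsymbol\epsilon$ has mean zero and covariance $\sigma^2\boldsymbol I$. Writing $\mathrm E_{\boldsymbol\epsilon}$ for the average over the noise, we define the *generalization error* of an estimate $\hat f$ as $J_G=\mathrm E_{\boldsymbol\epsilon}\|\hat f-f\|_{\mathcal H}^2$.

## 3. Regression Model and Learning Methods

Let $\varphi_1,\ldots,\varphi_p$ be arbitrary functions in $\mathcal H$, possibly linearly dependent. A *learning matrix* is a fixed $p\times\ell$ matrix $\boldsymbol X$. It produces the estimate

$$\hat f=\sum_{j=1}^p\hat\alpha_j\varphi_j,\qquad \hat{\boldsymbol\alpha}=\boldsymbol X\boldsymbol y.$$

The *kernel regression model* is the case $\boldsymbol\varphi=\boldsymbol k$.

Let $g$ be the orthogonal projection of $f$ onto $\mathcal S$. The *true parameter vector* $\boldsymbol\alpha^*$ is the vector of least Euclidean norm such that $g=\sum_j\alpha_j^*\varphi_j$. By the Pythagorean theorem, $J_G=J'_G+\|f-g\|_{\mathcal H}^2$, where

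$$J'_G=\mathrm E_{\boldsymbol\epsilon}\|\hat f-g\|_{\mathcal H}^2=\mathrm E_{\boldsymbol\epsilon}\|\hat{\boldsymbol\alpha}-\boldsymbol\alpha^*\|_{\boldsymbol G}^2 \tag{2}$$

is the only part that depends on $\boldsymbol X$.

We call a learning matrix $\boldsymbol X_u$ *unbiased* if $\mathrm E_{\boldsymbol\epsilon}\boldsymbol X_u\boldsymbol y=\boldsymbol\alpha^*$. As in Sugiyama and Müller (2002), the same matrix must work for every target. Since the noise has mean zero, the requirement is

$$\boldsymbol X_u\boldsymbol z=\boldsymbol\alpha^*\qquad\text{for every } f\in\mathcal H. \tag{3}$$

## 4. Subspace Information Criterion: Review

Given an unbiased $\boldsymbol X_u$, put $\boldsymbol D=\boldsymbol X-\boldsymbol X_u$. The criterion of Sugiyama and Ogawa (2001) is

$$\mathrm{SIC}=\|\boldsymbol D\boldsymbol y\|_{\boldsymbol G}^2-\sigma^2\mathrm{tr}(\boldsymbol G\boldsymbol D\boldsymbol D^\top)+\sigma^2\mathrm{tr}(\boldsymbol G\boldsymbol X\boldsymbol X^\top). \tag{4}$$

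To decide when $\boldsymbol X_u$ exists, Sugiyama and Müller (2002) introduce the operators $A:f\mapsto\boldsymbol z$ and $B:f\mapsto\boldsymbol b$ and the projection $P_{\mathcal S}:f\mapsto g$. They derive the equation

$$B^*\boldsymbol X_uA=P_{\mathcal S}$$

and quote a criterion for its solvability in terms of generalized inverses (cf. Penrose, 1955). Taking adjoints, they then show that this criterion is equivalent to $\mathcal S\subset\mathcal S_K$. For kernel regression, they also use a quoted solution formula and the identity $(A^*)^\dagger A^\dagger=(AA^*)^\dagger$ for Moore-Penrose inverses of operators.

## 5. Unbiased Learning Matrices from the Normal Equations

This section states the theorem and its consequences, and then compares the proof with other approaches.

### 5.1 Existence of an Unbiased Learning Matrix

The inclusion $\mathcal S\subset\mathcal S_K$ means that there is a $p\times\ell$ matrix $\boldsymbol C$ with

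$$\boldsymbol\varphi(x)=\boldsymbol C\boldsymbol k(x)\qquad\text{for all } x\in\mathcal D. \tag{5}$$

Thus both sides of the desired equivalence assert that a $p\times\ell$ matrix exists. The idea is that each matrix is obtained from the other by one multiplication.

**Theorem 1 (Sugiyama and Müller, 2002)** *There is an unbiased learning matrix if and only if $\mathcal S\subset\mathcal S_K$.*

Appendix A proves this through the explicit conversions

$$\boldsymbol X_u=\boldsymbol G^\dagger\boldsymbol C\qquad\text{and}\qquad\boldsymbol C=\boldsymbol G\boldsymbol X_u.$$

The first conversion contains the following result as a special case (Appendix B).

**Corollary 2 (Sugiyama and Müller, 2002)** *For the kernel regression model in any RKHS, $\boldsymbol K^\dagger$ is an unbiased learning matrix.*

In noiseless form, this is the classical fact that kernel interpolation is the orthogonal projection onto $\mathcal S_K$ (see e.g., Wendland, 2005).

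### 5.2 Unbiasedness of SIC

For completeness, we also derive the statistical conclusion that motivates the theorem.

**Corollary 3** *If $\mathcal S\subset\mathcal S_K$, then $\mathrm E_{\boldsymbol\epsilon}\mathrm{SIC}=J'_G$ for every $f\in\mathcal H$ and every learning matrix $\boldsymbol X$. For the kernel regression model, the quantity*

$$\mathrm{SIC}_{\mathrm e}=\boldsymbol y^\top\boldsymbol X^\top\boldsymbol K\boldsymbol X\boldsymbol y-2\boldsymbol y^\top\boldsymbol X\boldsymbol y+2\sigma^2\mathrm{tr}(\boldsymbol X)$$

*satisfies $\mathrm E_{\boldsymbol\epsilon}\mathrm{SIC}_{\mathrm e}=J_G-\|f\|_{\mathcal H}^2$.*

The proof in Appendix C is the usual covariance calculation, as in Mallows (1973). Sugiyama and Müller (2002) obtained both statements for kernel regression, the second when $\boldsymbol K$ is invertible. The calculation shows that invertibility is not needed for this identity of expectations.

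### 5.3 Discussion of Other Proofs

Besides the original proof, we know three routes to Theorem 1. The first two are standard arguments that we transcribe to the present setting.

**Estimability.** The row space criterion of Bose (1944) can be applied after reducing $\mathcal H$ to the finite dimensional space $\mathcal S+\mathcal S_K$. One must then represent each coordinate of $\boldsymbol\alpha^*$ as an inner product with $f$ and show that the representing functions span $\mathcal S$. This route is the closest to ours, and we owe to it the principle of treating unbiasedness as an identity in the unknown target.

**Null spaces.** The maps $f\mapsto\boldsymbol z$ and $f\mapsto\boldsymbol\alpha^*$ can be shown to be linear, with null spaces $\mathcal S_K^\perp$ and $\mathcal S^\perp$. One then applies a factorization lemma for linear maps (cf. Douglas, 1966) and takes orthogonal complements. This proves existence, but Corollary 2 requires a separate calculation.

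**Generalized sampling.** The filter of Eldar and Dvorkind (2006), as presented by Sadeghi et al. (2019, Section III), reads $\boldsymbol G^\dagger\boldsymbol\Phi^\top\boldsymbol K^\dagger$ in our notation, where $\boldsymbol\Phi_{i,j}=\varphi_j(x_i)$. Operator formulas for two projections show that it realizes $P_{\mathcal S}P_{\mathcal S_K}$, which equals $P_{\mathcal S}$ under the inclusion. Necessity is a separate impossibility argument.

All three routes need some description of $\boldsymbol\alpha^*$ equivalent to the normal equations, and each then adds a further tool. Appendix A adds only the defining property (1) of the kernel. It uses no adjoints, no projection onto $\mathcal S_K$, no orthogonal complements, and no solvability or factorization theorem.

## 6. Illustrative Example

Let $K(x,x')=e^{xx'}$ on $\mathbb R$, whose RKHS is infinite dimensional and contains all polynomials. With sample points $1$ and $-1$, we have $\boldsymbol k(x)=(e^x,e^{-x})^\top$.

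First take the linearly dependent basis $\boldsymbol\varphi(x)=(\cosh x,\,2\cosh x)^\top$. Then

$$\boldsymbol C=\frac12\begin{pmatrix}1&1\\2&2\end{pmatrix},\qquad \boldsymbol G=(\cosh 1)\begin{pmatrix}1&2\\2&4\end{pmatrix},\qquad \boldsymbol X_u=\boldsymbol G^\dagger\boldsymbol C=\frac{1}{10\cosh 1}\begin{pmatrix}1&1\\2&2\end{pmatrix},$$

and multiplying $\boldsymbol X_u$ by $\boldsymbol G$ returns $\boldsymbol C$.

Next take the single basis function $\varphi_1=K(\cdot,0)=1$, for which $\alpha_1^*=f(0)$. It is not a linear combination of $e^x$ and $e^{-x}$, so no unbiased matrix exists. Indeed, the targets $0$ and $1-x^2$ have the same sample values but different true parameters.

## 7. Conclusions and Future Prospects

We proved the theorem of Sugiyama and Müller in its full generality by converting directly between unbiased learning matrices and kernel expansions of the basis functions. The formula for kernel regression is the case in which the expansion matrix is the identity.

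As in the original work, the target is assumed to lie in $\mathcal H$, and the exact unbiasedness of SIC is stated for a known noise variance. The effect of relaxing these assumptions is a separate question that our argument does not address.

## Appendix A. Proof of Theorem 1

*Normal equations.* The function $\sum_j\alpha_j\varphi_j$ equals $g$ exactly when $f-\sum_j\alpha_j\varphi_j$ is orthogonal to every $\varphi_i$, that is, when $\boldsymbol G\boldsymbol\alpha=\boldsymbol b$. In an orthonormal eigenbasis of $\boldsymbol G$, this system fixes the coordinates of $\boldsymbol\alpha$ with nonzero eigenvalue and leaves the others free. The shortest solution sets the free coordinates to zero. Hence, for every $f\in\mathcal H$,

$$\boldsymbol G\boldsymbol\alpha^*=\boldsymbol b\qquad\text{and}\qquad\boldsymbol\alpha^*=\boldsymbol G^\dagger\boldsymbol b. \tag{6}$$

*Sufficiency.* Suppose that $\mathcal S\subset\mathcal S_K$, and write $\boldsymbol\varphi=\boldsymbol C\boldsymbol k$ as in Eq.(5). Taking the inner product of each entry with $f$ gives $\boldsymbol b=\boldsymbol C\boldsymbol z$ by Eq.(1). Therefore

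$$\boldsymbol\alpha^*=\boldsymbol G^\dagger\boldsymbol b=\boldsymbol G^\dagger\boldsymbol C\boldsymbol z$$

for every $f$, so $\boldsymbol G^\dagger\boldsymbol C$ is unbiased.

*Necessity.* Suppose that $\boldsymbol X_u$ is unbiased. For any $x\in\mathcal D$, choose the target $f=K(\cdot,x)$. Then $\boldsymbol b=\boldsymbol\varphi(x)$ by Eq.(1), and $\boldsymbol z=\boldsymbol k(x)$ by the symmetry of $K$. Eqs.(6) and (3) give

$$\boldsymbol\varphi(x)=\boldsymbol G\boldsymbol\alpha^*=\boldsymbol G\boldsymbol X_u\boldsymbol k(x).$$

This is Eq.(5) with $\boldsymbol C=\boldsymbol G\boldsymbol X_u$, so $\mathcal S\subset\mathcal S_K$. ■

## Appendix B. Proof of Corollary 2

When $\boldsymbol\varphi=\boldsymbol k$, we may take $\boldsymbol C=\boldsymbol I$, and Eq.(1) gives $\boldsymbol G=\boldsymbol K$. The unbiased matrix $\boldsymbol G^\dagger\boldsymbol C$ of Appendix A is then $\boldsymbol K^\dagger$. ■

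## Appendix C. Proof of Corollary 3

For any fixed $\ell\times\ell$ matrix $\boldsymbol M$, we have $\mathrm E_{\boldsymbol\epsilon}\boldsymbol\epsilon^\top\boldsymbol M\boldsymbol\epsilon=\sigma^2\mathrm{tr}(\boldsymbol M)$. Terms linear in $\boldsymbol\epsilon$ have mean zero.

By Theorem 1, an unbiased $\boldsymbol X_u$ exists. For any such matrix, Eq.(3) gives $\hat{\boldsymbol\alpha}-\boldsymbol\alpha^*=\boldsymbol D\boldsymbol z+\boldsymbol X\boldsymbol\epsilon$, while $\boldsymbol D\boldsymbol y=\boldsymbol D\boldsymbol z+\boldsymbol D\boldsymbol\epsilon$. Using Eq.(2) and expanding the squares, we obtain

$$\begin{aligned}
J'_G&=\|\boldsymbol D\boldsymbol z\|_{\boldsymbol G}^2+\sigma^2\mathrm{tr}(\boldsymbol G\boldsymbol X\boldsymbol X^\top),\\
\mathrm E_{\boldsymbol\epsilon}\|\boldsymbol D\boldsymbol y\|_{\boldsymbol G}^2&=\|\boldsymbol D\boldsymbol z\|_{\boldsymbol G}^2+\sigma^2\mathrm{tr}(\boldsymbol G\boldsymbol D\boldsymbol D^\top).
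\end{aligned}$$

Comparison with Eq.(4) shows that $\mathrm E_{\boldsymbol\epsilon}\mathrm{SIC}=J'_G$.

For the kernel regression model, Eq.(1) gives $\|\hat f\|_{\mathcal H}^2=\boldsymbol y^\top\boldsymbol X^\top\boldsymbol K\boldsymbol X\boldsymbol y$ and $\langle\hat f,f\rangle_{\mathcal H}=\boldsymbol z^\top\boldsymbol X\boldsymbol y$. Hence

$$\mathrm{SIC}_{\mathrm e}=\|\hat f-f\|_{\mathcal H}^2-\|f\|_{\mathcal H}^2-2\left(\boldsymbol\epsilon^\top\boldsymbol X\boldsymbol y-\sigma^2\mathrm{tr}(\boldsymbol X)\right),$$

and the term in parentheses has mean zero. ■

## References

H. Akaike. A new look at the statistical model identification. *IEEE Transactions on Automatic Control*, 19(6):716–723, 1974.

I. S. Alalouf and G. P. H. Styan. Characterizations of estimability in the general linear model. *Annals of Statistics*, 7(1):194–200, 1979.

N. Aronszajn. Theory of reproducing kernels. *Transactions of the American Mathematical Society*, 68:337–404, 1950.

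R. C. Bose. The fundamental theorem of linear estimation (abstract). In *Proceedings of the 31st Indian Science Congress*, 1944.

R. G. Douglas. On majorization, factorization, and range inclusion of operators on Hilbert space. *Proceedings of the American Mathematical Society*, 17:413–415, 1966.

Y. C. Eldar. Generalized SURE for exponential families: Applications to regularization. *IEEE Transactions on Signal Processing*, 57(2):471–481, 2009.

Y. C. Eldar and T. G. Dvorkind. A minimum squared-error framework for generalized sampling. *IEEE Transactions on Signal Processing*, 54(6):2155–2167, 2006.

C. L. Mallows. Some comments on $C_P$. *Technometrics*, 15(4):661–675, 1973.

R. Penrose. A generalized inverse for matrices. *Proceedings of the Cambridge Philosophical Society*, 51:406–413, 1955.

B. Sadeghi, R. Yu, and V. N. Boddeti. Constrained sampling: Optimum reconstruction in subspace with minimax regret constraint. *IEEE Transactions on Signal Processing*, 2019. arXiv:1812.07776.

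M. Sugiyama, M. Kawanabe, and K.-R. Müller. Trading variance reduction with unbiasedness: The regularized subspace information criterion for robust model selection in kernel regression. *Neural Computation*, 16(5):1077–1104, 2004.

M. Sugiyama and K.-R. Müller. The subspace information criterion for infinite dimensional hypothesis spaces. *Journal of Machine Learning Research*, 3:323–359, 2002.

M. Sugiyama and H. Ogawa. Subspace information criterion for model selection. *Neural Computation*, 13(8):1863–1889, 2001.

H. Wendland. *Scattered Data Approximation*. Cambridge University Press, Cambridge, 2005.
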